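# On the number of group equivariant non-expansive operators needed to approximate the natural pseudo-distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures the cost of comparing data by means of group equivariant non-expansive operators (GENEOs) and persistent homology. Bergomi, Frosini, Giorgi and Quercioli proved that finitely many GENEOs recover the natural pseudo-distance up to any error $\varepsilon$. We estimate the least such number $N(\varepsilon)$ for Lipschitz signals on a compact $d$-manifold with a compact group of isometries. It is polynomial in $1/\varepsilon$ exactly when the group is finite. For transitive actions, $\log N(\varepsilon)$ has order $\varepsilon^{-d}$, which is the metric entropy of the whole data space. For rotations of the $d$-dimensional ball, $\log N(\varepsilon)$ has exponent $1$ when $d=2$ and exponent $d$ when $d\ge4$. Dimension three is exceptional: there $\log N(\varepsilon)$ lies between $\varepsilon^{-5/2+o(1)}$ and $\varepsilon^{-3+\gamma+o(1)}$ for an absolute $\gamma>0$. This comes from a link with the point–line problem behind Heilbronn's triangle problem.

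## 1. Introduction

Symmetry is usually built into a learning system in order to make it smaller. In the framework of Bergomi, Frosini, Giorgi and Quercioli [1], data are functions, a group $G$ acts on their domain, and the reference dissimilarity is the natural pseudo-distance $d_G$. Since $d_G$ involves a minimisation over $G$, they replace it by a comparison of the persistence diagrams produced by a family of GENEOs. Extending work of Frosini and Jabłoński [2], they prove that the family of all GENEOs recovers $d_G$, and that a finite subfamily does so up to any error $\varepsilon$.

We ask how small this finite family can be. Its existence follows from compactness, and the statement is still qualitative in the recent monograph [3, Corollary 13]. We know of no earlier lower bound. For Lipschitz signals on a $d$-manifold, we obtain the following estimates for the least size $N(\varepsilon)$.

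| Action | $\log N(\varepsilon)$ |
|---|---|
| $G$ finite | $O(\log(1/\varepsilon))$ |
| transitive | $\Theta(\varepsilon^{-d})$ |
| $\dim G=m\ge1$, some stabiliser finite | between $c\,\varepsilon^{-m}$ and $C\varepsilon^{-m}\log(1/\varepsilon)$ |
| rotations of the 3-ball | between $\varepsilon^{-5/2+o(1)}$ and $\varepsilon^{-3+\gamma+o(1)}$ |
| rotations of the $d$-ball, $d\ge4$ | $\varepsilon^{-d+o(1)}$ |

Thus, for signals on a circle, asking for rotation invariance raises the number of operators from polynomial to exponential. For volumetric data, the growth is governed neither by the dimension of the orbits, which is two, nor by that of the group or the domain, which is three.

Stable invariants of Euclidean and Hilbert orbit spaces are studied in bilipschitz invariant theory [4, 5], and the operators in our upper bounds are sup-norm relatives of the max filters of [4]. Our lower bounds use fooling sets, a standard tool in communication complexity [6]. The results on balls draw on the minimal distance problem of Cohen, Pohoata and Zakharov [7]. We apply a theorem of Maldague, Wang and Zakharov [8], and we adapt Pohoata's number field construction [9], which builds on work of Hunter, Pohoata, Verstraete and Zhang [10]. We claim no new bound for that problem. Our contribution is to connect it with equivariant operators and to build the required configurations inside the group.

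Section 2 states what we count. Sections 3 and 4 give the background and the model. Sections 5 and 6 contain the general upper and lower bounds, and Section 7 treats rotations of a ball. The proofs are collected in the appendices.

## 2. Epistemological setting

As in [1], an agent is described by the operators it applies to data. We adopt three conventions.

1. The operators are chosen before the data are seen, and each datum is processed on its own.
2. The agent tells two data apart as well as its best operator does.
3. The cost of an agent is the number of its operators, however hard each is to compute.

By the third convention, our lower bounds hold for every parametrisation and training procedure.

## 3. Mathematical background

### 3.1. Persistent homology

Homology has coefficients in a field. We write $\mathrm{Dgm}_k(\varphi)$ for the $k$th sublevel set persistence diagram of $\varphi$, and $\delta_{\rm match}$ for the bottleneck distance. The *persistence* of a point $(x,y)$ is $y-x$, possibly infinite. Points of diagrams are counted with multiplicity and are understood to be off the diagonal. As in [1], persistent Betti numbers are assumed finite. This is automatic for continuous functions on a compact smooth manifold.

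### 3.2. Perception pairs and GENEOs

A *perception pair* $(\Phi,G)$ consists of a set $\Phi$ of real functions, compact in the sup-norm, and a compact group $G$ of bijections of their domain that preserves $\Phi$. Its natural pseudo-distance is
$$d_G(\varphi,\psi)=\inf_{g\in G}\|\varphi\circ g-\psi\|_\infty .$$
Given a homomorphism $T:G\to H$, a GENEO from $(\Phi,G)$ to $(\Psi,H)$ is a non-expansive map $F:\Phi\to\Psi$ with $F(\varphi\circ g)=F(\varphi)\circ T(g)$. A non-empty family $\mathcal F$ of GENEOs defines
$$\mathcal D^{\mathcal F,k}_{\rm match}(\varphi,\psi)=\sup_{F\in\mathcal F}\delta_{\rm match}\big(\mathrm{Dgm}_k(F(\varphi)),\mathrm{Dgm}_k(F(\psi))\big).$$
By [1, Theorem 6.5], $\mathcal D^{\mathcal F,k}_{\rm match}\le d_G$.

### 3.3. Points and lines

**Theorem 3.1** (Maldague–Wang–Zakharov [8, Theorem 1.3]). *There are absolute constants $\gamma,C>0$ with the following property. Let $0<\delta<1$, let $p_1,\dots,p_n\in[-1,1]^3$, and let $\ell_i$ be a line through $p_i$. If $\mathrm{dist}(p_i,\ell_j)\ge\delta$ for all $i\ne j$, then $n\le C\delta^{-3+\gamma}$.*

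## 4. Mathematical model

### 4.1. Data and transformations

Let $X$ be a compact connected Riemannian manifold of dimension $d\ge1$, possibly with boundary. We denote its distance by $\rho$ and its open balls by $B_X(x,t)$. Let $G$ be a compact Lie group acting smoothly, effectively and isometrically on $X$. We put $m=\dim G$, and we let $s$ be the largest dimension of an orbit. Then $s\ge1$ exactly when $G$ is infinite.

The data space $\Phi$ is the set of 1-Lipschitz functions $X\to[0,1]$. We fix a degree $k$ in which $X$ has non-zero homology, for example $k=0$. Let $\mathcal F^{\rm all}$ be the set of GENEOs from $(\Phi,G)$ to itself with $T=\mathrm{id}$. In this setting [1, Theorem 6.6] gives $\mathcal D^{\mathcal F^{\rm all},k}_{\rm match}=d_G$.

**Definition 4.1.** $N(\varepsilon)$ is the least cardinality of a non-empty set $\mathcal F\subseteq\mathcal F^{\rm all}$ such that $\mathcal D^{\mathcal F,k}_{\rm match}\ge d_G-\varepsilon$ on $\Phi\times\Phi$.

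All estimates concern sufficiently small values of the scales $\varepsilon,\eta,\theta,\delta$. The positive constants $c,C$ never depend on these scales.

### 4.2. Descriptors

We prove the lower bounds for a larger class of agents. Fix $r\in(0,1/2]$, and call a point of a diagram *long* if its persistence exceeds $2r$.

**Definition 4.2.** A *descriptor* is a map $P$ from $\Phi$ to diagrams with finitely many long points, such that $\delta_{\rm match}(P(\varphi),P(\psi))\le d_G(\varphi,\psi)$. It has *range $L$* if all finite coordinates in its diagrams lie in $[-L,L]$. It has *size $\Lambda$* if each of its diagrams has at most $\Lambda$ long points.

A finite family of descriptors is *$\varepsilon$-accurate* if, whenever $d_G(\varphi,\psi)\le2r$, one of its members satisfies $\delta_{\rm match}(P(\varphi),P(\psi))\ge d_G(\varphi,\psi)-\varepsilon$.

**Remark 4.3.** The GENEOs into a fixed perception pair $(\Psi,H)$ give descriptors $\mathrm{Dgm}_k\circ F$ with a common range and a common size. The range is $\max_{\psi\in\Psi}\|\psi\|_\infty$. For the size, cover $\Psi$ by finitely many balls of radius $r/4$. By stability, the long points of any function in a ball inject into the points of persistence greater than $r$ of its centre. These are finitely many, because the centre is bounded and has finite persistent Betti numbers.

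**Remark 4.4.** Some restriction such as bounded range is needed. Bubenik and Wagner [11] embed every bounded separable metric space isometrically into a space of diagrams with unbounded coordinates and infinitely many points.

## 5. On the number of operators that suffice

Proposition 6.8 of [1] is proved by covering the space of operators. Covering the space of data instead gives an explicit bound.

**Proposition 5.1.** *Every non-empty family $\mathcal F$ of GENEOs defined on $(\Phi,G)$ has a subfamily $\mathcal F^*$ with $|\mathcal F^*|\le\exp(C\varepsilon^{-d})$ and $\mathcal D^{\mathcal F^*,k}_{\rm match}\ge\mathcal D^{\mathcal F,k}_{\rm match}-\varepsilon$. In particular, $\log N(\varepsilon)\le C\varepsilon^{-d}$.*

(See Appendix B for the proof.)

A second bound comes from covering the group. Let $\nu(\theta)$ be the least $n$ such that, for every map $x:G\to X$, the group is covered by $n$ of the *tubes*
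$$T_g=\{h\in G:\ \rho(h\,x(g),\,g\,x(g))\le\theta\},\qquad g\in G .$$
Each $T_g$ contains a Riemannian ball of radius $c\theta$ around $g$, so $\nu(\theta)\le C\theta^{-m}$.

**Proposition 5.2.** *$\log N(\varepsilon)\le C\,\nu(\varepsilon/5)\log(1/\varepsilon)$.*

(See Appendix B for the proof.)

## 6. On the number of operators that are necessary

### 6.1. What one descriptor can distinguish

**Proposition 6.1.** *Let $(D_w,E_w)_{w\in I}$ be a finite family of pairs of diagrams, each diagram having finitely many long points and finite coordinates in $[-L,L]$. Suppose that*
$$\delta_{\rm match}(D_w,E_w)>r+3\varepsilon,\qquad \delta_{\rm match}(D_w,E_{w'})\le r\quad(w\ne w').$$
*Then $|I|\le\exp(C/\varepsilon)$, where $C$ depends only on $L$ and $r$. If each diagram has at most $\Lambda$ long points, then $|I|\le2(2L/\varepsilon+3)^{2\Lambda}$.*

(See Appendix B for the proof.)

### 6.2. Switching systems

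The next definition produces far larger families of such pairs in $(\Phi,d_G)$.

**Definition 6.2.** An *$\eta$-switching system with $n$ switches* consists of sets $A_0,\dots,A_n,B_0,\dots,B_n\subseteq X$, with $A_0,B_0\ne\emptyset$, and elements $g_1,\dots,g_n\in G$, such that:

- **(S1)** if $g\in G$ and $gB_0\cap A_0=\emptyset$, then for some $i\ge1$ both $gB_0\cap A_i$ and $gB_i\cap A_0$ are non-empty;
- **(S2)** for every $i\ge1$, the sets $\bigcup_{j\ne i}g_iB_j$ and $\bigcup_{j\ne i}A_j$ are at distance at least $\eta$. Both unions include $j=0$.

In other words, each switch can be closed from either side, by adding $A_i$ to $A_0$ or $B_i$ to $B_0$. When all switches are closed, no transformation separates the two sets. When the $i$th is left open, $g_i$ separates them.

**Theorem 6.3.** *Suppose that there is a $5\varepsilon$-switching system with $n$ switches, where $5\varepsilon\le r$. Then every $\varepsilon$-accurate family $\mathcal P$ of descriptors of range $L$ satisfies*
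$$\log|\mathcal P|\ge n\log2-\log(n+1)-C/\varepsilon .$$
*If the descriptors also have size $\Lambda$, then $C/\varepsilon$ can be replaced by $C\log(1/\varepsilon)$. The constants depend only on $r$, $L$ and, in the second case, $\Lambda$.*

(See Appendix B for the proof.)

**Theorem 6.4.** *If $G$ is infinite, there are $\eta$-switching systems with at least $c\eta^{-s}$ switches.*

(See Appendix B for the proof.)

### 6.3. The cost of equivariance

Remark 4.3, Theorems 6.3 and 6.4, and Propositions 5.1 and 5.2 together give our first main result.

**Theorem 6.5.** *If $G$ is finite, then $N(\varepsilon)\le\varepsilon^{-C}$. If $G$ is infinite, then*
$$c\,\varepsilon^{-s}\le\log N(\varepsilon)\le C\min\{\varepsilon^{-d},\ \varepsilon^{-m}\log(1/\varepsilon)\}.$$
*In particular, $\log N(\varepsilon)=\Theta(\varepsilon^{-d})$ for every transitive action, and Proposition 5.1 is then optimal up to the value of $C$.*

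## 7. Rotations of a ball

Let $X$ be the closed unit ball $\mathbb B^d$ and let $G=SO(d)$. For $d\ge3$, Theorem 6.5 leaves the exponent between $d-1$ and $d$. The lower value is never correct.

**Theorem 7.1.** *On $\mathbb B^d$ there are $\eta$-switching systems with at least $\eta^{-5/2+o(1)}$ switches if $d=3$, and at least $\eta^{-d+o(1)}$ switches if $d\ge4$.*

(See Appendix B for the proof.)

In dimension three the upper value is not correct either, because tubes in $SO(3)$ contain neighbourhoods of projective lines.

**Theorem 7.2.** *On $\mathbb B^3$ we have $\nu(\theta)\le C\theta^{-3+\gamma}\log(1/\theta)$, with $\gamma$ as in Theorem 3.1.*

(See Appendix B for the proof.)

Combining these statements with Sections 5 and 6, we obtain our second main result.

**Theorem 7.3.** *For the action of $SO(d)$ on $\mathbb B^d$, we have $\log N(\varepsilon)=\varepsilon^{-1+o(1)}$ if $d=2$, and $\log N(\varepsilon)=\varepsilon^{-d+o(1)}$ if $d\ge4$. If $d=3$, then*
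$$\varepsilon^{-5/2+o(1)}\le\log N(\varepsilon)\le C\varepsilon^{-3+\gamma}\log^2(1/\varepsilon).$$

**Remark 7.4.** By Theorem 6.3, the lower bounds in Theorems 6.5 and 7.3 hold for GENEOs into any fixed perception pair. When $s\ge2$ the term $C/\varepsilon$ is negligible. The bounds then hold even if each operator has its own target pair and homology degree, depending on $\varepsilon$, provided that all outputs take values in a fixed bounded interval.

## 8. Discussion and conclusions

For Lipschitz data, the finite approximation theorem of [1] has a polynomial version only for finite groups. For transitive actions, and for rotations of balls of dimension at least four, no choice of operators improves on the exponent obtained by tabulating the data space. Restricting attention to similar data does not help, since $r$ may be any fixed number in $(0,1/2]$.

These are worst-case results for additive error. They do not exclude good performance of a few operators on a particular dataset, as observed in [1], and they do not address approximation within a constant factor. We have not removed the logarithmic gap for actions with a finite stabiliser and $m<d$. For $\mathbb B^3$ we have excluded every integer exponent, but we have not determined the exponent or shown that it exists as a limit.

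## Appendix A. Additional propositions

An isometry of a connected Riemannian manifold that fixes a non-empty open set pointwise is the identity. Hence the fixed set of any $g\ne e$ has empty interior. So does the zero set of the vector field generated by any non-zero element of the Lie algebra of $G$.

**Proposition A.1.** *For every finite set $Y\subset X$ there is a non-empty finite union $Z$ of disjoint closed $d$-discs in $\mathrm{int}\,X\setminus Y$ such that $gZ\subseteq Z$ only for $g=e$.*

*Proof.* We consider unions of smooth discs with distinct volumes, starting from one disc. An isometric self-map of a compact metric space is onto, so $gZ\subseteq Z$ implies $gZ=Z$. Such a $g$ preserves each disc.

Suppose that the stabiliser of $Z$ contains some $g\ne e$. Choose an interior point outside $Z\cup Y$ that is moved by $g$. Add to $Z$ a disc around this point, disjoint from $Z\cup Y$ and from its own image under $g$, and of smaller volume than the previous discs. The new stabiliser is a proper closed subgroup of the old one. A compact Lie group has no infinite strictly decreasing chain of closed subgroups, so the process stops. ∎

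The next construction is a product form of Pohoata's [9], obtained by fixing a level set as in Behrend's argument [12].

**Proposition A.2.** *Fix $\omega\in(0,1/2)$ and $\kappa\in(0,1]$. For all small $\delta$ there are $\delta$-separated sets $\mathcal S,\mathcal Y\subset[-\kappa,\kappa]$ with*
$$\delta^{-1/2+\omega}\le|\mathcal S|\le\delta^{-1/2},\qquad|\mathcal Y|\ge\delta^{-1+\omega},$$
*such that, for $l\in\{1,2\}$ and distinct $(x,y),(x',y')\in\mathcal S^l\times\mathcal Y$,*
$$|y'-y+\langle x,x'-x\rangle|\ge\delta. \tag{1}$$

*Proof.* Fix a totally real number field in $\mathbb R$ of degree $j>1/\omega$, and define $M$ by $\kappa^2\,6^{1-j}M^{-2j}=\delta$. The ring of integers is a lattice in $\mathbb R^j$ under the $j$ embeddings. So at least $cM^j$ integers $x$ have all conjugates in $[-M,M]$. On them, $\mathrm{Tr}(x^2)$ takes $O(M^2)$ values. Hence it is constant on a subset $\mathcal S_0$ with at least $cM^{j-2}$ elements. Likewise, there is a set $\mathcal Y_0$ of at least $cM^{2j-2}$ integers with constant trace and all conjugates in $[-M^2,M^2]$.

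For $(x,y),(x',y')\in\mathcal S_0^l\times\mathcal Y_0$, put $z=y'-y+\langle x,x'-x\rangle$. Then
$$\mathrm{Tr}\,z=-\tfrac12\sum_{i\le l}\mathrm{Tr}\big((x_i-x_i')^2\big).$$
The field is totally real, so $z=0$ forces $x=x'$ and then $y=y'$. If $z\neq0$, its norm is a non-zero rational integer, and its conjugates are at most $6M^2$ in absolute value. Thus $|z|\ge(6M^2)^{1-j}$.

The sets $\mathcal S=(\kappa/M)\mathcal S_0$ and $\mathcal Y=(\kappa/M)^2\mathcal Y_0$ therefore satisfy (1). They have the stated sizes after we discard elements of $\mathcal S$, if necessary. Their separation follows from (1) with $l=1$, by taking $x=x'$ or $y=y'$. ∎

On $SO(d)$ we use the distance given by the operator norm. It is preserved by inversion.

**Proposition A.3.** *Let $\mathcal V\subset S^{d-1}$ be a set of at most $1/\theta$ vectors, called probes. Let $K>0$, and let $g_i\in SO(d)$ and $a_i,b_i\in\mathcal V$ for $1\le i\le n$. Say that $g\in SO(d)$ passes if, for every $b\in\mathcal V$,*
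$$\min_i|gb-g_ib|<\theta\quad\text{and}\quad\min_i|g^{-1}b-g_i^{-1}b|<\theta .$$
*Assume that:*

- **(P1)** *every $g$ that passes satisfies $\|g-g_i\|\le K\theta$ for some $i$;*
- **(P2)** *for $i\ne j$, both $|g_jb_i-g_ib_i|$ and $|g_j^{-1}a_i-g_i^{-1}a_i|$ are at least $(K+1)\theta$.*

*Then $\mathbb B^d$ has a $\theta/4$-switching system with $n$ switches.*

*Proof.* Choose radii $\lambda_b,\mu_b\in[1/2,1]$, for $b\in\mathcal V$, any two of which differ by at least $\theta/4$. With $b$ ranging over $\mathcal V$ and $z$ over $S^{d-1}$, put
$$A_0=\{\mu_bb\}\cup\{\lambda_bz:\min_i|z-g_ib|\ge\theta\},\qquad A_i=\{\lambda_{b_i}z:|z-g_ib_i|\le K\theta\},$$
$$B_0=\{\lambda_bb\}\cup\{\mu_bz:\min_i|z-g_i^{-1}b|\ge\theta\},\qquad B_i=\{\mu_{a_i}z:|z-g_i^{-1}a_i|\le K\theta\}.$$

If $gB_0\cap A_0=\emptyset$, then $g$ passes. For the index $i$ given by (P1), we have $\lambda_{b_i}gb_i\in gB_0\cap A_i$ and $\mu_{a_i}a_i\in gB_i\cap A_0$. This proves (S1).

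For (S2), points on different spheres are at least $\theta/4$ apart. On the sphere of radius $\lambda_b$, the only point of $\bigcup_jg_iB_j$ is $\lambda_bg_ib$. Its distance from the part of $A_0$ on that sphere is at least $\theta/2$. By (P2), the same holds for each $A_j$ on that sphere with $j\ne i$. The spheres of radius $\mu_b$ are treated in the same way after applying $g_i^{-1}$. ∎

## Appendix B. Proofs

### Proof of Proposition 5.1

By the Kolmogorov–Tikhomirov estimate for Lipschitz functions on a connected space [13], $\Phi$ has an $\varepsilon/5$-net with at most $\exp(C\varepsilon^{-d})$ elements. For each pair in the net, put into $\mathcal F^*$ an operator that attains the supremum defining $\mathcal D^{\mathcal F,k}_{\rm match}$ up to $\varepsilon/5$.

Both pseudo-metrics are bounded by the sup-norm distance. Moving an arbitrary pair to the net therefore changes each of them by at most $2\varepsilon/5$, and the total error is at most $\varepsilon$. For the last assertion, take $\mathcal F=\mathcal F^{\rm all}$. ∎

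### Proof of Proposition 5.2

Let $\theta=\varepsilon/5$ and $n=\nu(\theta)$. Fix $\theta$-nets of $X$ and of $[0,1]$, with $O(\theta^{-d})$ and $O(\theta^{-1})$ elements. For a list $\tau=(y_i,v_i)_{i\le n}$ with entries in these nets, let $F_\tau(\varphi)$ be the constant function with value
$$\min_{h\in G}\max_{i\le n}|\varphi(hy_i)-v_i| .$$
This value lies in $[0,1]$, is $G$-invariant and is non-expansive in $\varphi$. Hence $F_\tau\in\mathcal F^{\rm all}$. There are at most $(C\theta^{-d-1})^n$ lists.

Let $t=d_G(\varphi,\psi)$. For each $g$, choose $x(g)$ with $|\varphi(g\,x(g))-\psi(x(g))|\ge t$. Cover $G$ by tubes $T_{g_1},\dots,T_{g_n}$, and write $x_i=x(g_i)$. Choose $y_i$ within $\theta$ of $x_i$, and $v_i$ within $\theta$ of $\psi(y_i)$. Then $F_\tau(\psi)\le\theta$.

If $h\in T_{g_i}$, then $\rho(hy_i,g_ix_i)\le2\theta$. Since also $|v_i-\psi(x_i)|\le2\theta$, we get $|\varphi(hy_i)-v_i|\ge t-4\theta$. Thus $F_\tau(\varphi)\ge t-4\theta$.

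The $k$th diagram of a constant $a$ consists of $\beta_k(X)\ge1$ copies of $(a,\infty)$. The two diagrams are therefore at distance at least $t-5\theta$. ∎

### Proof of Proposition 6.1

The *cell* of a point $(x,y)$ is $(\lfloor x/\varepsilon\rfloor,\lfloor y/\varepsilon\rfloor)$, where $\lfloor\infty\rfloor=\infty$. All cells lie in a grid with at most $(2L/\varepsilon+3)^2$ elements. We give the grid the max-norm distance, the row at infinity being infinitely far from the other rows.

Put $h=\lceil r/\varepsilon\rceil+1$. Write $D\to E$ if the long points of $D$ can be injected into the points of $E$ so that cells move by at most $h$. We use two facts.

(a) *If $\delta_{\rm match}(D,E)\le r$, then $D\to E$ and $E\to D$.* Choose $t\in(r,r+\varepsilon)$ such that all long points have persistence greater than $2t$. A matching of cost less than $t$ sends each long point to an off-diagonal point at distance less than $t$. Its cell then moves by at most $h$.

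(b) *If $D\to E$ and $E\to D$, then $\delta_{\rm match}(D,E)\le r+3\varepsilon$.* By the Mendelsohn–Dulmage theorem [14], the union of the two injections contains a matching that covers the long points of both diagrams. Its edges have length at most $(h+1)\varepsilon\le r+3\varepsilon$. The remaining points go to the diagonal at cost at most $r$.

By (b) and symmetry, we may assume that $D_w\to E_w$ fails for all $w$ in a set $I'$ with $|I'|\ge|I|/2$. For a set $S$ of cells, let $E(S)$ count the points of $E$ in $S$, and let $D^+(S)$ count the long points of $D$ in $S$. For $w\in I'$, Hall's theorem gives a set $S_w$ of cells occupied by long points of $D_w$ such that
$$D_w^+(S_w)>E_w(U_w),$$
where $U_w$ is the set of cells within distance $h$ of $S_w$.

The sets $U_w$ are distinct. Indeed, if $U_w=U_{w'}=U$ with $w\ne w'$, then (a) gives the contradiction
$$D_w^+(S_w)>E_w(U)\ge D_{w'}^+(S_{w'})>E_{w'}(U)\ge D_w^+(S_w).$$

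It remains to count the possible sets $U_w$. If there are at most $\Lambda$ long points, then $1\le|S_w|\le\Lambda$, and the second assertion follows.

In general, cut the grid into at most $(2L/r+3)^2$ rectangular blocks with at most $h$ cells per side, keeping the row at infinity separate. A square of radius $h$ meets a block either in the empty set or in a rectangle containing a corner of the block. A union of rectangles containing a given corner is bounded by a monotone lattice path, so there are at most $4^h$ such unions. Hence there are at most $4^{4h}$ possibilities in each block, and at most $\exp(C/\varepsilon)$ in total. ∎

### Proof of Theorem 6.3

Let $\eta=5\varepsilon$. For non-empty $A,B\subseteq X$, define
$$\varphi_A=\min\{\eta,\rho(\cdot,A)\},\qquad\psi_B=r+\eta-\varphi_B .$$
Both functions lie in $\Phi$, and
$$0\le\psi_B(x)-\varphi_A(gx)=r+\eta-\varphi_B(x)-\varphi_A(gx)\le r+\eta .$$
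If $gB$ meets $A$, the value $r+\eta$ is attained. If $\rho(gB,A)\ge\eta$, then $\varphi_B(x)+\varphi_A(gx)\ge\eta$ for all $x$, so $\|\psi_B-\varphi_A\circ g\|_\infty\le r$.

For $w\subseteq\{1,\dots,n\}$ with $|w|=\lfloor n/2\rfloor$, put
$$A(w)=A_0\cup\bigcup_{i\in w}A_i,\qquad B(w)=B_0\cup\bigcup_{i\notin w}B_i .$$
By (S1), $gB(w)$ meets $A(w)$ for every $g$. If $w\ne w'$, pick $i\in w'\setminus w$. Then (S2) gives $\rho(g_iB(w'),A(w))\ge\eta$. Consequently
$$d_G(\varphi_{A(w)},\psi_{B(w)})=r+5\varepsilon,\qquad d_G(\varphi_{A(w)},\psi_{B(w')})\le r\quad(w\ne w').$$

Assign to each $w$ a descriptor that separates $\varphi_{A(w)}$ from $\psi_{B(w)}$ by at least $r+4\varepsilon$. Proposition 6.1 bounds the number of sets $w$ assigned to any one descriptor. There are at least $2^n/(n+1)$ sets $w$, and the theorem follows. ∎

### Proof of Theorem 6.4

**Step 1: coordinates on the group.** Put $\rho_G(g,h)=\max_x\rho(gx,hx)$. Orbit dimension is lower semicontinuous, so some interior point $p$ has an orbit of dimension $s$. Its isotropy algebra $\mathfrak g_p$ has dimension $m-s$.

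We choose distinct interior points $x_1,\dots,x_{m-s}$, different from $p$, and smooth 1-Lipschitz functions $\xi_j$ with $\xi_j(x_j)=0$, so that the differential at $e$ of
$$f(g)=\big(\xi_1(gx_1),\dots,\xi_{m-s}(gx_{m-s})\big)$$
is injective on $\mathfrak g_p$. To do so, take at each step a non-zero element of $\mathfrak g_p$ annihilated by the previous differentials. Choose $x_j$ where its vector field is non-zero, and $\xi_j$ with non-zero derivative in that direction.

Then $f$ is a submersion at $e$, and $g\mapsto(f(g),gp)$ is an immersion at $e$. In particular, $\rho_G$ is comparable to a Riemannian distance near $e$. If $q\ne p$ is close enough to $p$, then $g\mapsto(f(g),g^{-1}q)$ is also an immersion at $e$. So there are $C_0,\kappa_0>0$ such that, for $g,h$ within $\kappa_0$ of $e$,
$$\rho_G(g,h)\le C_0\Big(|f(g)-f(h)|_\infty+\min\{\rho(gp,hp),\rho(g^{-1}q,h^{-1}q)\}\Big). \tag{2}$$

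**Step 2: the sets $A_0$ and $B_0$.** Apply Proposition A.1 to $Y=\{p,q,x_1,\dots,x_{m-s}\}$. Decrease $\kappa_0$ so that the points of $Y$ are more than $4\kappa_0$ from each other and from $Z$, and so that each disc of $Z$ has diameter greater than $2\kappa_0$.

Let $Z^\kappa$ be the open $\kappa$-neighbourhood of $Z$. By compactness of $G$, there is $\kappa\in(0,\kappa_0/4]$ such that $gZ\subseteq Z^\kappa$ implies $\rho_G(g,e)<\kappa_0/4$. For $\eta\le\kappa/2$, let $U$ be the union of the disjoint open *pieces*
$$Z^\kappa,\qquad B_X(p,\kappa_0),\qquad B_X(q,\kappa_0),\qquad\{x\in B_X(x_j,\kappa_0):|\xi_j(x)|<\eta\}\quad(j\le m-s).$$
Put
$$A_0=(X\setminus U)\cup\{q\},\qquad B_0=Z\cup\{p,x_1,\dots,x_{m-s}\}.$$

Suppose that $gB_0\cap A_0=\emptyset$. Each disc of $gZ$ is connected, so it lies in one piece. By its diameter, that piece is $Z^\kappa$. Hence $\rho_G(g,e)<\kappa_0/4$, and each $gx_j$ lies in the piece containing $x_j$. Therefore $g$ belongs to
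$$\Omega=\{g:\rho_G(g,e)<\kappa_0/4,\ |f(g)|_\infty<\eta\}.$$

**Step 3: the switches.** Near $e$, the set $f^{-1}(0)$ is a submanifold of dimension $s$. It contains $n\ge c\eta^{-s}$ elements $g_i$ with $\rho_G(g_i,e)<\kappa/2$ and mutual distances at least $4C_0\eta$. Let $V_i$ be the set of $g\in\Omega$ for which $g_i$ is a nearest element of this list, and put
$$A_i=\{gp:g\in V_i\},\qquad B_i=\{g^{-1}q:g\in V_i\}.$$
If $g\in V_i$, then $gp\in gB_0\cap A_i$ and $q\in gB_i\cap A_0$. Together with Step 2, this proves (S1).

To prove (S2), fix $i$ and $y\in\bigcup_{j\ne i}B_j$. The ball $B_X(g_iy,\eta)$ lies in the piece containing $y$. This follows from $\rho_G(g_i,e)+\eta<\kappa$ and, when $y$ is one of the points $x_j$, from $f(g_i)=0$.

The only points of $\bigcup_{j\ne i}A_j$ inside $U$ are $q$ and the points of the sets $A_j\subseteq B_X(p,\kappa_0)$ with $j\ge1$. So it suffices to check, for $g\in V_j$ with $j\ne i$, that
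$$\rho(g_ip,gp)\ge\eta\quad\text{and}\quad\rho(g_ig^{-1}q,q)=\rho(g^{-1}q,g_i^{-1}q)\ge\eta .$$
Both follow from (2), since $\rho_G(g,g_i)\ge2C_0\eta$ and $|f(g)-f(g_i)|_\infty<\eta$. ∎

### Proof of Theorem 7.1

Let $l=1$ if $d=3$, and $l=2$ if $d\ge4$. Thus $l+1\le d-1$, and the desired exponent is $d-1+l/2$. We construct the data required by Proposition A.3.

**Step 1: constants.** Fix $\omega\in(0,1/2)$ and an integer $J>d$. All constants may depend on them. Choose unit vectors $w_1,\dots,w_J$, any $d$ of which are linearly independent. There is $c_1\in(0,1]$ such that every $d\times d$ matrix $T$ satisfies
$$|Tw_t|\ge c_1\|T\|\quad\text{for all but at most $d-1$ indices }t. \tag{3}$$
Put $K=(3+\sqrt d)/c_1$ and $\delta=(2K+8)\theta$.

**Step 2: local coordinates.** Write $g_{ij}$ for the entries of $g\in SO(d)$, and let $u(g)=(g_{11},\dots,g_{1,l+1})$. Put $\sigma(g)=g_{11}$ if $l=1$, and $\sigma(g)=(g_{11},g_{12},g_{21})$ if $l=2$. For $b\in S^{d-1}$, define
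$$\pi(g)=(\sigma(g),g_{1,l+1},g_{l+1,1})\in\mathbb R^{2l+1},\qquad\pi_b(g)=(\sigma(g),gb)\in\mathbb R^{2l-1}\times S^{d-1}.$$

Let $g_*$ be the rotation that exchanges $e_1$ and $e_d$, sends $e_2$ to $-e_2$, and fixes the other basis vectors. Then $g_*^{-1}=g_*$ and $\pi(g_*)=0$. On a tangent vector $g_*\zeta$, with $\zeta$ antisymmetric, the differential of $\pi$ returns, up to sign and order, the independent entries
$$\zeta_{d1},\dots,\zeta_{d,l+1},\ \zeta_{21},\dots,\zeta_{l+1,1}.$$
The entries coming from $\sigma$ do not involve the index $l+1$, whereas the differential of $g\mapsto ge_{l+1}$ records column $l+1$ of $\zeta$. Hence $\pi$ and $\pi_{e_{l+1}}$ are submersions at $g_*$.

Put $m'=m-(2l-1)-(d-1)$, and complete $\pi_{e_{l+1}}$ to a local diffeomorphism by a map $\chi$ into $\mathbb R^{m'}$. There is a ball $W=\{g:\|g-g_*\|<\kappa_0\}$ on which the maps $(\pi_b,\chi)$ are uniformly bi-Lipschitz, for all $b$ near $e_{l+1}$. Note that $W^{-1}=W$.

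For $x\in\mathbb R^l$, let $b_x$ be the unit vector in the direction of $(x,1,0,\dots,0)$. Choose $\kappa\in(0,1]$ so small that:

- the uniform bi-Lipschitz property applies to $b_x$ for all $x\in[-\kappa,\kappa]^l$;
- the ball of radius $c_1\kappa_0/2$ around $g_*$ contains a smooth coordinate box $[-\kappa,\kappa]^m$ whose first $2l+1$ coordinates are $\pi$.

**Step 3: the candidates.** Take $\mathcal S,\mathcal Y$ from Proposition A.2, and let $Q=\mathcal S^l\times\mathcal Y$. Let $\Gamma$ consist of the points of the box with $\pi(g)\in\mathcal S^{2l-1}\times\mathcal Y^2$ whose other coordinates lie on a grid of step $C\delta$. For $C$ large enough, $\Gamma$ is $\delta$-separated, and
$$|\Gamma|\ge c\,|\mathcal S|^{2l-1}|\mathcal Y|^2\,\delta^{-(m-2l-1)}. \tag{4}$$
For $g\in\Gamma$, both $u(g)$ and $u(g^{-1})$ lie in $Q$. Let $\Omega\supseteq\Gamma$ be the set of $h\in W$ such that both $u(h)$ and $u(h^{-1})$ are within $\theta$ of $Q$.

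Suppose that $u(g)$ and $u(h)$ are within $\theta$ of distinct points $(x,y)$ and $(x',y')$ of $Q$, respectively. The first coordinate of $gb_x$ is $\langle u(g),(x,1)\rangle/|(x,1)|$, and $|(x,1)|\le2$. So (1) gives
$$|gb_x-hb_x|\ge\delta/2-2\theta=(K+2)\theta. \tag{5}$$

For $g\in W$ with $u(g)=(x,y)\in Q$, put $b(g)=b_x$ and
$$R(g)=\{h\in\Omega:|h\,b(g)-g\,b(g)|\le(K+1)\theta\}.$$
By (5), every $h\in R(g)$ satisfies $|u(h)-u(g)|\le\theta$. When $l=2$, the remaining entry $h_{21}$ of $\sigma(h)$ is within $\theta$ of $\mathcal S$. Hence $\pi_{b(g)}(R(g))$ is covered by $|\mathcal S|^{l-1}$ sets of diameter $O(\theta)$.

It follows from Step 2 that, for $g\in\Gamma$, the set $R^*(g)=R(g)\cup R(g^{-1})^{-1}$ can be partitioned into at most
$$\Delta=C\,|\mathcal S|^{l-1}\delta^{-m'} \tag{6}$$
sets of diameter at most $\theta$. We may assume that $\Delta\ge1$.

**Step 4: random selection.** Partition $\mathbb R^d$ into half-open cubes of side $\theta$. Independently for each cube and each $t\le J$, declare the cube *$t$-marked* with probability
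$$p=6^{-d}(2\Delta)^{-1/(J-d)}.$$
We use the following terms.

- A rotation $h$ is *marked* if, for every $t$, the vector $hw_t$ lies in a $t$-marked cube.
- It is *nearly marked* if, for every $t$, the vector $hw_t$ is within $\theta$ of a $t$-marked cube.
- An element $g\in\Gamma$ is *good* if it is marked and every nearly marked $h\in R^*(g)$ satisfies $\|h-g\|\le K\theta$.

Fix $g\in\Gamma$ and condition on its being marked, an event of probability $p^J$. Partition $\{h\in R^*(g):\|h-g\|>K\theta\}$ into at most $\Delta$ parts of diameter at most $\theta$. Consider one part, and fix $h$ in it.

By (3), at least $J-d$ indices $t$ satisfy $|hw_t-gw_t|>(3+\sqrt d)\theta$. If the part contains a nearly marked rotation, then for each such $t$ some cube within $2\theta$ of $hw_t$ is $t$-marked. There are at most $6^d$ such cubes, and none of them contains $gw_t$. The conditional probability that the part contains a nearly marked rotation is therefore at most
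$$(6^dp)^{J-d}=1/(2\Delta).$$

So $g$ is good with probability at least $p^J/2$. Fix a marking for which the number $n$ of good elements is at least its expectation. Using (4), (6) and $\Delta\le C\delta^{-m}$, we obtain
$$n\ge c\,\frac{|\Gamma|}{\Delta}\,\Delta^{-\frac d{J-d}}\ge c\,|\mathcal S|^l|\mathcal Y|^2\,\delta^{3-d+\frac{md}{J-d}}\ge c\,\delta^{-(d-1+l/2)+4\omega+\frac{md}{J-d}}. \tag{7}$$

**Step 5: verification.** Let $g_1,\dots,g_n$ be the good elements, and put $b_i=b(g_i)$ and $a_i=b(g_i^{-1})$. Take the probes
$$\mathcal V=\{e_1,w_1,\dots,w_J\}\cup\{b_x:x\in\mathcal S^l\}.$$
Their number is at most $1+J+1/\delta\le1/\theta$.

If $j\ne i$, then $g_j\in\Omega$ is marked and $\|g_j-g_i\|\ge\delta>K\theta$. Since $g_i$ is good, $g_j\notin R^*(g_i)$. This proves (P2).

For (P1), suppose that $g$ passes. We use the three kinds of probes in turn.

- The probes $w_t$ show that $g$ is nearly marked. They also give $|(g-g_*)w_t|<\theta+c_1\kappa_0/2<c_1\kappa_0$ for all $t$. By (3), $g\in W$.
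- The probe $e_1$ shows that $u(g)$ and $u(g^{-1})$ are within $\theta$ of $Q$. Thus $g\in\Omega$.
- Let $(x,y)\in Q$ be within $\theta$ of $u(g)$. The probe $b_x$ gives an index $i$ with $|gb_x-g_ib_x|<\theta$. By (5), $u(g_i)=(x,y)$. Hence $b_i=b_x$ and $g\in R(g_i)$.

Since $g_i$ is good and $g$ is nearly marked, $\|g-g_i\|\le K\theta$. This proves (P1).

Proposition A.3 with $\theta=4\eta$ now gives an $\eta$-switching system with $n$ switches. In (7), $\omega$ can be arbitrarily small and $J$ arbitrarily large, and the theorem follows. ∎

### Proof of Theorem 7.2

Identify $\mathbb R^3$ with the imaginary quaternions, and write $R_uy=uyu^{-1}$ for $u\ne0$. If $|u|,|u'|\ge1$, then
$$\|R_u-R_{u'}\|\le2\left|\frac u{|u|}-\frac{u'}{|u'|}\right|\le2|u-u'|. \tag{8}$$
Every rotation is $R_u$ for some $u$ with one coordinate equal to $1$ and the other three in $[-1,1]$. These $u$ form four cubes. It suffices to treat one of them, $\mathcal C$, lying in an affine hyperplane $\Pi$.

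Let $x:G\to\mathbb B^3$ be given. For $u\in\mathcal C$, choose a unit vector $b$ with $x(R_u)\in\mathbb Rb$. The plane spanned by $u$ and $ub$ meets $\Pi$ in a line $\ell_u$ through $u$. Every $u'\in\ell_u$ satisfies $R_{u'}b=R_ub$, because $u^{-1}u'$ commutes with $b$. Put $\delta=\theta/4$. By (8), the tube $T_{R_u}$ contains $R_v$ whenever $v\in\mathcal C$ is within $2\delta$ of $\ell_u$.

Let $E$ be a $\delta$-net of $\mathcal C$ with $O(\delta^{-3})$ points. For distinct $u,v\in E$, draw an arrow from $u$ to $v$ if $\mathrm{dist}(v,\ell_u)<\delta$. By Theorem 3.1, a subset of $E$ spanning no arrow has at most $a=C\delta^{-3+\gamma}$ elements.

By Turán's theorem, any $t$ vertices span at least $t(t/a-1)/2$ arrows. So one of them, together with its out-neighbours, accounts for at least $t/(2a)$ of these vertices. Select this vertex, delete it and its out-neighbours, and repeat. The set $E$ is exhausted after at most $2a\log|E|+1$ steps.

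Every point of $\mathcal C$ is then within $2\delta$ of the line of a selected vertex. The corresponding $O(\theta^{-3+\gamma}\log(1/\theta))$ tubes cover all rotations represented in $\mathcal C$. ∎
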